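# A short proof of strong convergence of the viscosity-type extragradient algorithm for pseudomonotone equilibrium and fixed point problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract** Husain and Asad proposed a self-adaptive viscosity-type extragradient algorithm for finding a common solution of an equilibrium problem and a fixed point problem in a real Hilbert space. We give a short, self-contained proof of their strong convergence theorem. The bi-function is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in its first variable, and convex and subdifferentiable in its second, also when the first variable is an infeasible iterate. The mapping $S$ is strongly quasi-nonexpansive, $I-S$ is demiclosed at zero, and a common solution is assumed to exist. The proof uses one inequality to show that, eventually, every step either contracts the distance to the limit by a prescribed factor or ends in a given ball around the limit. It needs no preliminary boundedness theorem, no recursion for squared distances, no division into cases and no auxiliary lemma on real sequences.

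**Keywords** Equilibrium problem · Extragradient method · Viscosity approximation method · Pseudomonotone bi-function · Strongly quasi-nonexpansive mapping

**Mathematics Subject Classification** 47H05 · 47H10 · 47J25

## 1 Introduction

In what follows, $\mathcal K$ is a non-empty closed convex subset of a real Hilbert space $\mathcal H$.

The fixed point problem for a mapping $S:\mathcal K\to\mathcal H$ asks for an element of
$$\Lambda=\{p\in\mathcal K: Sp=p\}.$$
Moudafi's viscosity method [11] selects a particular fixed point by averaging $S$ with a contraction $\phi$ whose weight $\alpha_n$ tends to zero.

The equilibrium problem for a bi-function $g$, studied by Fan [6] and by Blum and Oettli [4], asks for an element of
$$\Gamma=\{p\in\mathcal K: g(p,x)\ge0\ \text{ for all }x\in\mathcal K\}.$$
For pseudomonotone bi-functions of Lipschitz type, it can be solved by the extragradient method of Tran et al. [14]. Hieu et al. [8] supplied a step size rule that does not use the Lipschitz-type constants. Husain and Asad [9] combined this rule with the viscosity method. Their main result [9, Theorem 3.3] states that the iterates $u_n$ converge strongly to the point
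$$z=P_\Omega\phi(z),\qquad \Omega:=\Gamma\cap\Lambda\neq\emptyset .$$

The difficulty in such theorems is that $d_n=\|u_n-z\|$ need not decrease. The proof in [9] separates two cases and uses the lemmas of Maingé [10] and Xu [16]. Shorter routes are known for related iterations. The lemmas of Saejung and Yotkaew [12] and of He and Yang [7] move the two cases into a statement about real sequences, and Aoyama and Kohsaka [1] give a general theorem for sequences of mappings. Barros et al. [2, Lemma 3.1] examine the indices at which a sequence crosses a threshold. The shortest route we know divides the residual by $\alpha_n$ and absorbs it into the error term of a scalar recursion; see Sulaver [13, Lemmas 2.1 and 2.2], and compare Wang and Xu [15]. Written out for the present algorithm, these routes have three stages: a proof that the whole sequence is bounded, a recursion for $d_n^2$, and a lemma on real sequences.

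The purpose of this paper is to replace the three stages by one argument. Let $\xi$ be the contraction constant of $\phi$. Under the hypotheses of [9], stated precisely in Sects. 2 and 3, we prove directly that for every $\varepsilon>0$,
$$d_{n+1}\le\max\Big\{\varepsilon,\ \Big(1-\frac{1-\xi}{2}\alpha_n\Big)d_n\Big\}\quad\text{for all large }n. \tag{1.1}$$
Strong convergence follows at once. At the steps that violate (1.1), one application of the Cauchy–Schwarz inequality gives boundedness, vanishing residuals and the final contradiction.

The idea of examining steps at which the distance fails to decrease is Maingé's, and thresholds and the weight $1/\alpha_n$ appear in the works just cited. The extragradient estimate is the usual one [8, 14], and we prove it in full. Our contribution is to aim at (1.1) and to obtain it from the single unsquared inequality (3.6).

Section 2 contains the assumptions and two standard facts. The algorithm and the convergence proof are in Sect. 3, and Sect. 4 records two consequences. Section 5 gives two examples computed by hand.

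## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The metric projection $P_C$ onto a non-empty closed convex set $C$ is nonexpansive and satisfies $\langle u-P_Cu,\,q-P_Cu\rangle\le0$ for all $q\in C$; see [3].

**Definition 2.1** Let $S:\mathcal K\to\mathcal H$ have a fixed point.

(i) $S$ is *$\psi$-strongly quasi-nonexpansive*, where $\psi>0$, if
$$\|Sx-p\|^2+\psi\|Sx-x\|^2\le\|x-p\|^2,\qquad\forall\,x\in\mathcal K,\ p\in\Lambda .$$

(ii) $I-S$ is *demiclosed at zero* if $x_n\in\mathcal K$, $x_n\rightharpoonup q$ and $x_n-Sx_n\to0$ imply $q\in\Lambda$.

The algorithm minimizes an expression containing $g(u_n,\cdot)$, although $u_n$ may lie outside $\mathcal K$. The proof in [9] tacitly uses that this function is defined and convex. To make this explicit, we fix a set $\mathcal U$ with $\mathcal K\subseteq\mathcal U\subseteq\mathcal H$ that contains the iterates $u_n$. When the iterates stay in $\mathcal K$, one takes $\mathcal U=\mathcal K$ and nothing is added to the hypotheses of [9]. Otherwise one may take $\mathcal U=\mathcal H$. Example 5.2 shows that the theorem is false if convexity at infeasible iterates is omitted.

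**Assumption 2.1** The bi-function $g:\mathcal U\times\mathcal K\to\mathbb R$ has the following properties.

**G1:** For $x,y\in\mathcal K$, we have $g(x,x)=0$, and $g(x,y)\ge0$ implies $g(y,x)\le0$.

**G2:** There are $\lambda_1,\lambda_2>0$ such that, for $u\in\mathcal U$ and $x,y\in\mathcal K$,
$$g(u,y)\le g(u,x)+g(x,y)+\lambda_1\|u-x\|^2+\lambda_2\|x-y\|^2 .$$

**G3:** If $x_n,y\in\mathcal K$ and $x_n\rightharpoonup q$, then $\limsup_n g(x_n,y)\le g(q,y)$.

**G4:** For $u\in\mathcal U$, the function $g(u,\cdot)$ is convex and subdifferentiable on $\mathcal K$.

By G4, $g(u,\cdot)$ is lower semicontinuous, so the proximal subproblems below have unique solutions [3].

**Lemma 2.1** *Let $f:\mathcal K\to\mathbb R$ be convex, $u\in\mathcal H$ and $\tau>0$. If $p$ minimizes $F=2\tau f+\|u-\cdot\|^2$ over $\mathcal K$, then*
$$F(p)+\|p-x\|^2\le F(x),\qquad\forall\,x\in\mathcal K .$$

*Proof* For $0<t<1$,
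$$F(p)\le F((1-t)p+tx)\le(1-t)F(p)+tF(x)-t(1-t)\|p-x\|^2 .$$
Subtract $F(p)$, divide by $t$ and let $t\downarrow0$. □

The next fact serves only to show that the limit in the theorem is well defined. It combines Minty's classical argument with the convexity of $\Lambda$ (see [5]).

**Lemma 2.2** *Let $g$ satisfy Assumption 2.1, and let $S$ satisfy both parts of Definition 2.1. Then $\Omega$ is closed and convex.*

*Proof* Closedness follows from G3 and demiclosedness. The set
$$\{p\in\mathcal K:\ g(x,p)\le0\ \text{ and }\ \|Sx-p\|\le\|x-p\|\ \text{ for all }x\in\mathcal K\}$$
is convex, and it contains $\Omega$ by G1 and Definition 2.1(i). Conversely, let $p$ belong to it. Taking $x=p$ gives $Sp=p$. For $y\in\mathcal K$ and $x_t=(1-t)p+ty$ with $0<t<1$, convexity gives $0=g(x_t,x_t)\le t\,g(x_t,y)$. Letting $t\downarrow0$ in G3 yields $g(p,y)\ge0$. Hence $p\in\Omega$. □

## 3 Main result

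Throughout this section, $g$ satisfies Assumption 2.1, $S:\mathcal K\to\mathcal H$ is $\psi$-strongly quasi-nonexpansive, $I-S$ is demiclosed at zero, and $\Omega\ne\emptyset$. The mapping $\phi:\mathcal H\to\mathcal H$ is a contraction with constant $\xi\in[0,1)$. By Lemma 2.2 and Banach's principle, there is a unique $z$ with $z=P_\Omega\phi(z)$. It satisfies
$$\langle\phi(z)-z,\,q-z\rangle\le0,\qquad\forall\,q\in\Omega. \tag{3.1}$$

**Algorithm 1** (Husain and Asad [9])

**Initialization:** Take $u_0\in\mathcal U$, $\tau_0>0$, $\eta\in(0,1)$, and weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Step 1:** Compute
$$w_n=\arg\min_{x\in\mathcal K}\Big\{g(u_n,x)+\frac1{2\tau_n}\|u_n-x\|^2\Big\}.$$

**Step 2:** Compute
$$v_n=\arg\min_{x\in\mathcal K}\Big\{g(w_n,x)+\frac1{2\tau_n}\|u_n-x\|^2\Big\},\qquad u_{n+1}=\alpha_n\phi(u_n)+(1-\alpha_n)Sv_n .$$
With
$$\rho_n=\|u_n-w_n\|^2+\|v_n-w_n\|^2,\qquad \Delta_n=g(u_n,v_n)-g(u_n,w_n)-g(w_n,v_n),$$
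set $\tau_{n+1}=\min\{\tau_n,\ \eta\rho_n/(2\Delta_n)\}$ if $\Delta_n>0$, and $\tau_{n+1}=\tau_n$ otherwise.

The weights are called $\psi_n$ in [9], where the algorithm also stops if $u_n=w_n$. We omit this test, since it certifies only that $u_n\in\Gamma$. Every infinite sequence generated with the test is also generated without it.

**Remark 3.1** By G2, $\Delta_n\le\lambda\rho_n$ with $\lambda=\max\{\lambda_1,\lambda_2\}$. Hence $\tau_n$ decreases to a limit $\tau\ge\min\{\tau_0,\eta/(2\lambda)\}>0$, and $\tau_n/\tau_{n+1}\to1$. The step size rule also gives $2\tau_{n+1}\Delta_n\le\eta\rho_n$. Putting $c=\min\{\psi,(1-\eta)/2\}$, we find $n_0$ such that
$$2\tau_n\Delta_n\le(1-c)\rho_n,\qquad\forall\,n\ge n_0. \tag{3.2}$$

**Theorem 3.1** *For $n\ge n_0$, $x\in\mathcal K$ and $p\in\Omega$,*
$$\|v_n-x\|^2+c\rho_n\le\|u_n-x\|^2+2\tau_ng(w_n,x), \tag{3.3}$$
$$\|Sv_n-p\|^2+c\big(\rho_n+\|Sv_n-v_n\|^2\big)\le\|u_n-p\|^2. \tag{3.4}$$

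*Proof* Lemma 2.1, applied to $w_n$ and to $v_n$, gives
$$\begin{aligned}
2\tau_ng(u_n,w_n)+\|u_n-w_n\|^2+\|w_n-v_n\|^2&\le2\tau_ng(u_n,v_n)+\|u_n-v_n\|^2,\\
2\tau_ng(w_n,v_n)+\|u_n-v_n\|^2+\|v_n-x\|^2&\le2\tau_ng(w_n,x)+\|u_n-x\|^2 .
\end{aligned}$$
Adding these and using (3.2) proves (3.3). For $x=p$ we have $g(w_n,p)\le0$ by G1, and (3.4) follows from Definition 2.1(i). □

**Theorem 3.2** *Under the assumptions of this section, the sequences $\{u_n\}$, $\{w_n\}$ and $\{v_n\}$ of Algorithm 1 converge strongly to $z=P_\Omega\phi(z)$.*

*Proof* Put
$$b=\phi(z)-z,\qquad\kappa=\frac{1-\xi}2,\qquad d_n=\|u_n-z\|,\qquad s_n=\|Sv_n-z\|.$$
By (3.4), $s_n\le d_n$ for $n\ge n_0$. Fix $\varepsilon>0$. We claim that there is $N$ such that
$$d_{n+1}\le\max\{\varepsilon,\ (1-\kappa\alpha_n)d_n\},\qquad\forall\,n\ge N. \tag{3.5}$$

Suppose that the inequality fails on an infinite set $J$ of indices $n\ge n_0$. For $n\in J$, take the inner product of
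$$u_{n+1}-z=\alpha_n\big(\phi(u_n)-\phi(z)\big)+(1-\alpha_n)(Sv_n-z)+\alpha_nb$$
with the unit vector $e_n=(u_{n+1}-z)/d_{n+1}$. This gives
$$(1-\kappa\alpha_n)d_n<d_{n+1}\le\alpha_n\xi d_n+(1-\alpha_n)s_n+\alpha_n\langle b,e_n\rangle,$$
and therefore
$$\kappa d_n+\frac{1-\alpha_n}{\alpha_n}\,(d_n-s_n)<\langle b,e_n\rangle\le\|b\|. \tag{3.6}$$

Let $n\to\infty$ in $J$. Both terms on the left of (3.6) are non-negative, so $d_n$ is bounded along $J$ and $d_n-s_n\to0$. Thus $d_n^2-s_n^2\to0$, and (3.4) shows that $u_n-w_n$, $v_n-w_n$ and $Sv_n-v_n$ tend to zero. So does $u_{n+1}-Sv_n=\alpha_n(\phi(u_n)-Sv_n)$. After passing to an infinite subset of $J$, the points $u_n$, $w_n$, $v_n$ and $u_{n+1}$ have a common weak limit $q\in\mathcal K$.

Demiclosedness gives $q\in\Lambda$. For $x\in\mathcal K$, (3.3) gives
$$2\tau_ng(w_n,x)\ge\|v_n-x\|^2-\|u_n-x\|^2\to0,$$
so $g(q,x)\ge0$ by G3 and $\tau_n\to\tau>0$. Hence $q\in\Omega$, and (3.6) and (3.1) yield
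$$\kappa\,d_nd_{n+1}<\langle b,\,u_{n+1}-z\rangle\to\langle b,\,q-z\rangle\le0 .$$
But $d_{n+1}>\varepsilon$ and $d_{n+1}-d_n\to0$ along $J$, so the lower limit of the left side is at least $\kappa\varepsilon^2$. This contradiction proves (3.5).

Iterating (3.5), we obtain
$$d_n\le\max\Big\{\varepsilon,\ d_N\prod_{k=N}^{n-1}(1-\kappa\alpha_k)\Big\},\qquad\forall\,n\ge N.$$
The product tends to zero because $\sum_k\alpha_k=\infty$. As $\varepsilon$ was arbitrary, $u_n\to z$. Finally, $c\rho_n\le d_n^2$ by (3.4), so $w_n\to z$ and $v_n\to z$. □

## 4 Applications

In both corollaries, $\phi$ and the parameters are as in Sect. 3.

**Application to pseudomonotone equilibrium problems.** The identity of $\mathcal K$ satisfies Definition 2.1 with $\Lambda=\mathcal K$. Theorem 3.2 therefore contains the following result (compare [9, Corollary 4.1]).

**Corollary 4.1** *Let $g$ satisfy Assumption 2.1 and let $\Gamma\ne\emptyset$. The three sequences of Algorithm 1 with $S=I$ converge strongly to the unique point $z=P_\Gamma\phi(z)$.*

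**Application to pseudomonotone variational inequality problems.** For $\mathcal A:\mathcal U\to\mathcal H$, let $g(u,x)=\langle\mathcal Au,x-u\rangle$. Then $\Gamma$ is the solution set $VI(\mathcal A,\mathcal K)$ of the variational inequality (compare [9, Corollary 4.2]).

**Corollary 4.2** *Let $\mathcal A$ be $L$-Lipschitz on $\mathcal U$, let this $g$ satisfy G1 and G3, and let $VI(\mathcal A,\mathcal K)\neq\emptyset$. Define*
$$w_n=P_{\mathcal K}(u_n-\tau_n\mathcal Au_n),\qquad v_n=P_{\mathcal K}(u_n-\tau_n\mathcal Aw_n),\qquad u_{n+1}=\alpha_n\phi(u_n)+(1-\alpha_n)v_n,$$
*with $\tau_n$ updated as in Algorithm 1. Then the three sequences converge strongly to the unique point $z=P_{VI(\mathcal A,\mathcal K)}\phi(z)$.*

*Proof* The function $g(u,\cdot)$ is continuous and affine, so G4 holds and the proximal steps are the stated projections. Condition G2 follows from
$$g(u,y)-g(u,x)-g(x,y)=\langle\mathcal Au-\mathcal Ax,\,y-x\rangle\le\tfrac L2\big(\|u-x\|^2+\|x-y\|^2\big).$$
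Apply Corollary 4.1. □

## 5 Numerical illustrations

Both examples use $\mathcal H=\mathbb R$, $\mathcal K=[0,1]$, $S=I$, $u_0=1$, $\tau_0=1/4$ and $\eta=7/8$. On $\mathcal K\times\mathcal K$ we take $g(u,x)=u(x-u)$, so that $\Omega=\{0\}$.

**Example 5.1** *The threshold $\varepsilon$ in (3.5) cannot be removed.* Let $\phi\equiv1$, $\xi=0$ and $\alpha_n=(n+2)^{-1/2}$. The iterates stay in $\mathcal K$, and
$$\tau_n=\tfrac14,\qquad w_n=\tfrac34u_n,\qquad v_n=\tfrac{13}{16}u_n,\qquad u_{n+1}=\alpha_n+\tfrac{13}{16}(1-\alpha_n)u_n .$$
Theorem 3.2 gives $u_n\to0$. If (3.5) held with $\varepsilon=0$, we would have $u_n=O(e^{-\sqrt n})$, whereas $u_{n+1}\ge(n+2)^{-1/2}$.

**Example 5.2** *Convexity of $g(u_n,\cdot)$ is needed when $u_n\notin\mathcal K$.* Extend $g$ to $\mathbb R\times\mathbb R$ by
$$g(u,x)=u(x-u)+h(u,x),$$
where $h(u,0)=-\frac54u^2$ for $u>1$, and $h=0$ elsewhere. Since $-\frac54(u-x)^2\le h(u,x)\le0$, the Lipschitz-type condition holds on all of $\mathbb R$ with $\lambda_1=\lambda_2=7/4$. Conditions G1 and G3 hold, and G4 holds for $u\in\mathcal K$.

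Let $\phi\equiv2$ and $\alpha_n=1/(n+2)$. The first step gives $u_1=45/32$ and $\tau_1=1/4$. Suppose that $u_n>1$ and $\tau_n=1/4$. The function $\frac12g(u_n,x)+(u_n-x)^2$ equals $-u_n^2/8$ at $x=0$ and is at least $-u_n^2/16$ on $(0,1]$. Hence $w_n=0$ and $v_n=1$. Moreover,
$$2\tau_n\Delta_n=\tfrac12u_n+\tfrac58u_n^2\le\tfrac78(u_n^2+1)=\eta\rho_n,$$
so $\tau_{n+1}=1/4$ and $u_{n+1}=1+\alpha_n>1$. By induction, $u_n\to1\notin\Omega$.
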